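\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\title[The Exact Price of Near-Duplicates]{Beyond Cluster-by-Cluster Correction:\\ The Exact Price of Near-Duplicates in Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Count correction protects attention against exact copies of a token. We determine how well any weighting of the keys can protect it against approximate copies. A context is an arbitrary set of at most $N$ unit keys, which may be split or merged into near-duplicates with correlation at least $\cos\theta$. The price of a weighting rule is the largest majority, expressed as odds, that this operation can hand from one group of keys to an uncorrelated group.

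The least possible price is $N^{1/(\lceil\pi/\theta\rceil-1)+o(1)}$. Its exponent is a staircase with jumps at the correlations $\cos(\pi/j)$. When $\theta$ is of order $1/\log N$, the least possible worst-case transfer of mass is $\tanh(\theta\log N/2\pi)+o(1)$. Rules that weight each cluster by its own geometry, as count correction does, have optimal exponent $1/\lceil\pi/2\theta\rceil$. For small $\theta$ they therefore pay the square of the optimal price.

The lower bound comes from a Gaussian hierarchy that is a near-duplicate of many independent copies of itself. The optimal rule needs neither groups nor a hierarchy. It rests on a distribution of multiplicities, defined for every key set by constrained transport, and on a rotation inequality for that distribution.
\end{abstract}
\maketitle

\section{Introduction}
A paraphrase adds little information to a context, so it should have little effect on how attention is shared between unrelated topics. Exact repetition can be neutralized by counting copies. Approximate repetition is harder, because the boundary between one item and several is no longer given. A cluster can spread gradually into many clusters, and a rule must decide how fast its weight grows along the way.

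Park \cite{park} found the retrieval thresholds of count correction and of averaging when the scores form a Gaussian hierarchy with supplied groups. That paper also shows that invariance under exact replication forces the inverse-count rule among rules that use only group sizes, and that this invariance can fail when the repeated scores are not identical. We answer the question behind these observations. Over all weighting rules and all correlation structures, how much protection against near-duplicates is possible?

Theorem~\ref{thm:main} gives the exact answer, both at fixed correlation and in the window where protection first breaks down. Theorem~\ref{thm:cluster} gives the exact answer for rules that replace the size of each cluster by an effective size, however that size is defined. The two answers differ by a power of the context length once near-duplicates have a fixed correlation above $1/2$. Thus no improved way of counting the members of a cluster is optimal. The best rule must adapt its notion of multiplicity to the whole context. Corollary~\ref{cor:retrieval} expresses these results as retrieval thresholds and shows that optimal protection is compatible with the threshold of count correction.

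\para{Relation to prior work.} Procaccia, Schiffer, and Zhang \cite{psz} obtain robustness to approximate clones from Voronoi weights. Berriaud and Wattenhofer \cite{bw} give axioms and constructions in Euclidean space, extended to metric spaces in \cite{bww}. An example in \cite{bw} plays symmetry against cloning, as our lower bound does. Maximum-diversity weights \cite{lm} are another canonical choice, and So \cite{so} proves Hausdorff continuity results for them. For attention, LUCID preconditions correlated keys \cite{lucid}, and Du and Chen \cite{dc} study invariance when tokens carry known masses. These works analyze particular rules or axioms. We know of no earlier determination of the optimum over all rules.

Several ingredients are classical. The sine profile in our hierarchy is Fej\'er's extremal sequence \cite{fejer}, and absorbing copies by shifting a spread-out profile is the idea behind entanglement embezzlement \cite{vdh}. Transport with a density constraint was studied by Korman and McCann \cite{km}. We use the cotangent as in the standard proof of Wirtinger's inequality \cite{hlp}, and the quadratic program in Lemma~\ref{lem:shares} has the maximum-diversity form \cite{lm}. The proofs of both theorems are self-contained.

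\section{Contexts, corrections, and their price}
A \emph{context} is a nonempty finite set $K$ of unit vectors in $\ell_2$, called keys. A Gaussian query gives the keys $N(0,d)$ scores $X_k$ with correlations $\ip{k}{l}$. Every correlation matrix arises in this way, including the hierarchies of \cite{park}.

A \emph{correction} is any map that assigns to each context $K$ a probability vector $\mu_K$ on $K$. Corrected attention at inverse temperature $\beta$ is proportional to $\mu_K(k)e^{\beta X_k}$. Since contexts are sets, exact copies are ignored from the start. We require no continuity, symmetry, or efficiency, and the map may depend on the parameters $N,\theta,q$ below.

Let $0<\theta\le\pi/2$. A \emph{replication} is a finite list of pairs of keys $(k_i,k_i')_{i\in I}$ with
\[
 \ip{k_i}{k_i'}\ge\cos\theta .
\]
For $S\subseteq I$ write $K_S=\{k_i:i\in S\}$ and $K'_S=\{k_i':i\in S\}$. The contexts before and after are $K=K_I$ and $K'=K'_I$, and both must have at most $N$ keys. Repeated entries are allowed, so keys can split and merge.

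Let $0\le q<1$. Sets $S,T\subseteq I$ are \emph{unrelated} if $\ip{k_i}{k_j}\le q$ and $\ip{k_i'}{k_j'}\le q$ for all $i\in S$ and $j\in T$. Define the \emph{transfer} and the \emph{price} of a correction by
\begin{equation}\label{eq:price}
 \Delta(\mu)=\sup\big\{\mu_K(K_S)+\mu_{K'}(K'_T)-1\big\},\qquad
 \Gamma(\mu)=\frac{1+\Delta(\mu)}{1-\Delta(\mu)} .
\end{equation}
The supremum runs over all replications and all unrelated $S,T$. When $T=I\setminus S$, the expression in braces is the mass lost by $S$. If $S$ leads by odds $b:1$ before the replication and $T$ leads by $b:1$ after it, then $\Gamma(\mu)\ge b$. We allow $S\cup T\ne I$, so the definition also applies to contexts that do not fall into separate clusters.

Throughout, $N\to\infty$ and $q=q_N\to0$, with $q=0$ allowed. The angle $\theta$ is either fixed or tends to zero. We write $L=\log N$.

\section{The exact price of near-duplicates}
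\begin{theorem}[Optimum over all corrections]\label{thm:main}
Let $n=\lceil\pi/\theta\rceil-1$. Then
\[
 \inf_\mu\log\Gamma(\mu)=(1+o(1))\frac{\log N}{n}+o(1).
\]
In particular, the optimal price is $N^{1/n+o(1)}$ for fixed $\theta$. For $\theta\to0$,
\[
 \inf_\mu\Delta(\mu)=\tanh\Big(\frac{\theta\log N}{2\pi}\Big)+o(1).
\]
The lower bound already holds when $T=I\setminus S$ and the two groups are exactly orthogonal.
\end{theorem}

\begin{proof}[Proof idea; complete proof in Appendices~\ref{app:lower} and \ref{app:upper}]
Take a hierarchy with $n$ levels and branching number $b\approx N^{1/n}$. Give level $j$ a variance proportional to $\sin^2(\pi j/(n+1))$. Moving every variance down by one level turns this hierarchy into $b$ independent copies of itself, yet rotates each key by only $\pi/(n+1)$. Expand one group in this way and contract another. Symmetry between the copies forces the odds to reverse.

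For the upper bound, the lemmas of Section~\ref{sec:tools} give a one-parameter family of effective context lengths. Each of them changes by a factor of at most about $N^{1/n}$ under replication, as long as its value lies in a prescribed range. The optimal rule chooses the parameter at random, so that the context lies in that range with sufficient probability.
\end{proof}

Near-duplicates can therefore be made harmless exactly when $\theta\log N\to0$. At any fixed correlation below one, every rule can be made to move all but a polynomially small part of its mass to an independent group.

\section{Correcting each cluster separately squares the price}
The \emph{clusters} of a context are the connected components of the graph that joins two keys when their correlation exceeds $q$. Call a correction \emph{cluster-wise} if each cluster receives mass proportional to a positive number that depends only on the correlations inside that cluster. Ordinary attention uses the size of the cluster, count correction uses $1$, and the partial corrections of \cite{park} use a power of the size. Inverse-density weights also belong to this class if their kernel vanishes on unrelated keys.

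\begin{theorem}[Optimum over cluster-wise corrections]\label{thm:cluster}
Let $r=\lceil\pi/(2\theta)\rceil$. Then
\[
 \inf_{\mu\text{ cluster-wise}}\log\Gamma(\mu)=(1+o(1))\frac{\log N}{r}+o(1).
\]
For $\theta\to0$, the optimal transfer in this class is $\tanh(\theta\log N/\pi)+o(1)$.
\end{theorem}

\begin{proof}[Proof idea; complete proof in Appendix~\ref{app:cluster}]
One key can spread into $N/2$ orthogonal keys in $r$ steps. Some step must multiply the total weight by $(N/2)^{1/r}$. A cluster-wise rule makes the same jump when another cluster takes that step in reverse. The matching rule spreads the growth evenly over the $r$ steps.
\end{proof}

The two exponents separate at $\theta=\pi/3$:
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\theta$ & $[\frac\pi3,\frac\pi2)$ & $[\frac\pi4,\frac\pi3)$ & $[\frac\pi5,\frac\pi4)$ & $[\frac\pi6,\frac\pi5)$ & $\theta\to0$\\
\midrule
All corrections & $1/2$ & $1/3$ & $1/4$ & $1/5$ & $\sim\theta/\pi$\\
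Cluster-wise corrections & $1/2$ & $1/2$ & $1/3$ & $1/3$ & $\sim2\theta/\pi$\\
\bottomrule
\end{tabular}
\end{center}

\section{Every key set has a distribution of multiplicities}\label{sec:tools}
In a hierarchy, each part of the score variance is shared by a definite number of tokens. We now define the corresponding object for arbitrary keys.

Take keys $k_1,\dots,k_p$ with weights $w_i\ge0$ and total weight $|w|$. Put $\kappa_{ij}=(\ip{k_i}{k_j}-q)/(1-q)$. A symmetric matrix $B$ is \emph{admissible at level} $x\in\R$ if
\[
 0\le B_{ij}\le e^{-x}w_iw_j,\qquad \sum_jB_{ij}\le w_i .
\]
Thus a key can send out all its weight only by spreading it over partners of total weight at least $e^x$. Define
\[
 G_x(w)=\max_{B\text{ admissible}}\sum_{i,j}B_{ij}\kappa_{ij},\qquad F_x(w)=|w|-G_x(w).
\]
Scaling $B$ shows that $e^{-u}G_x\le G_{x+u}\le G_x\le|w|$ for $u\ge0$. Hence $F_x$ is nonnegative, nondecreasing, and Lipschitz in $x$. We also have
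\begin{equation}\label{eq:basic}
 F_x(e^{-u}w)=e^{-u}F_{x+u}(w),\qquad F_x(w)\le pe^x,\qquad G_x(w)\le e^{-x}|w|^2 .
\end{equation}
The middle bound uses the diagonal matrix $B_{ii}=\min(w_i,e^{-x}w_i^2)$. Merging equal keys and adding their weights leaves $G_x$ unchanged, since rows and columns of $B$ can be added or split in proportion to the weights.

For $w\ne0$, it follows that $F_x(w)/|w|$ is the distribution function of a random variable $Y$ without atoms. We call $Y$ the \emph{log-multiplicity}. Consider the two-level model of \cite{park}, with unit weights, cluster size $m$, within-cluster correlation $\rho$, and $q=0$. There $Y$ lies near $\log m$ with probability about $\rho$, and near $0$ otherwise.

\begin{lemma}[Rotation inequality]\label{lem:rotation}
For each $0<\eps<1$ there is $q_0>0$ such that the following holds for $q\le q_0$. Let $Y$ and $Y'$ be the log-multiplicities of $(k_i)$ and $(k_i')$ under the same weights, where $\ip{k_i}{k_i'}\ge\cos\theta$ for all $i$. Put $\vartheta=(1+\eps)\theta$. Then every nondecreasing $\phi:\R\to[\eps+\vartheta,\pi-\eps]$ satisfies
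\[
 \E\cot\big(\phi(Y')-\vartheta\big)\ \ge\ \E\cot\phi(Y)+\eps\theta/2 .
\]
\end{lemma}

The reason is that composing two transport plans gives a plan that is admissible at the higher of the two levels. Optimal plans therefore satisfy, as an inequality, the identity obeyed by nested conditional expectations in a hierarchy.

The second lemma turns log-multiplicities into weights. Let $a$ be a finite positive measure on $\R$ with bounded support, and let $c>0$. Define the effective length
\begin{equation}\label{eq:W}
 W(K)=\max_{w\in[0,\infty)^K}\Big\{\int F_x(w)\,a(dx)-c|w|\Big\},\qquad W(\emptyset)=0 .
\end{equation}

\begin{lemma}[Sharing the effective length]\label{lem:shares}
The maximum in \eqref{eq:W} is attained, and $W$ is monotone under inclusion. If $A_1,A_2\subseteq K$ have all cross-correlations at most $q$, then $W(A_1)+W(A_2)\le W(K)$. There is a nonnegative measure $\nu$ on $K$ with $\nu(K)=W(K)$ and $\nu(A)\le W(A)$ for all $A\subseteq K$. Consequently, if $W(K)>0$, the probability vector $\mu=\nu/W(K)$ satisfies
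\begin{equation}\label{eq:shares}
 \mu(A_1)\le\frac{W(A_1)}{W(K)},\qquad 1-\mu(A_1)\ge\frac{W(A_2)}{W(K)} .
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tools}.

\section{Consequences for retrieval}
Take the exponential scaling $N=e^{\alpha d+o(d)}$ of \cite{park}, with $\alpha,\beta,\theta$ fixed. Suppose the keys of a group $A\subset K$ have score $sd$ and all other keys have score $0$. The group then receives more than half of the corrected attention exactly when $s$ exceeds
\[
 s_K(A)=\frac1{\beta d}\log\frac{1-\mu_K(A)}{\mu_K(A)} .
\]
Say that a correction \emph{permits a swing of size $t$} if some replication, with $S$ unrelated to its complement, has $s_K(K_S)\le-t$ and $s_{K'}(K_S')\ge t$.

\begin{corollary}[Retrieval thresholds]\label{cor:retrieval}
For large $d$, every correction permits a swing of any fixed size below $\alpha/(\beta n)$. Some correction permits no swing of any fixed size above this value. For cluster-wise corrections the same holds with $\alpha/(\beta r)$.

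A correction attaining Theorem~\ref{thm:main} can also be chosen to keep the threshold of count correction. In the two-level Gaussian model with $\lceil e^{\alpha_1d}\rceil$ clusters, it retrieves an orthogonal planted key of score $sd+o(d)$ whenever $s>\sqrt{2\alpha_1}$, using $\beta=\sqrt{2\alpha_1}$.
\end{corollary}

The proof is in Appendix~\ref{app:cluster}.

\section{How far does the result extend?}
\para{Arbitrary attention mechanisms.} The lower bound in Theorem~\ref{thm:main} also covers mechanisms that inspect the scores, adapt their temperature, or cluster the keys. Averaging the attention weights of such a mechanism over a Gaussian query defines a correction. Its expected attention is therefore subject to the same reversal. This includes score averaging within the clusters of the context.

\para{Dimension.} The upper bounds do not involve the dimension of the keys. The lower bound in Theorem~\ref{thm:main} needs only a dimension much larger than $\log N$, except possibly at the jump angles $\pi/j$ (Appendix~\ref{app:lower}).

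\para{What is not proved.} The upper bounds control the weights $\mu_K$, which is the objective of count correction. They do not control the further effect of score changes within a group. They concern the criterion \eqref{eq:price}, and we claim no advantage over cluster-wise rules for the ratio of two masses that are both tiny. The optimal rule uses a nonconvex maximization for which we give no efficient algorithm. The exact price remains open when unrelated keys may have a fixed positive correlation.

\begin{thebibliography}{99}
\bibitem{ach} D. Achlioptas, \emph{Database-friendly random projections: Johnson--Lindenstrauss with binary coins}, J. Comput. System Sci. 66 (2003), 671--687.
\bibitem{bww} D. Berriaud, S. Wangsutthitham, and R. Wattenhofer, \emph{Breaking the illusion of artificial consensus: clone-robust weighting in arbitrary metric spaces}, arXiv:2602.24024.
\bibitem{bw} D. Berriaud and R. Wattenhofer, \emph{Clone-robust weights in metric spaces: handling redundancy bias in benchmark aggregation}, AAMAS 2026, arXiv:2502.03576.
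\bibitem{vdh} W. van Dam and P. Hayden, \emph{Universal entanglement transformations without communication}, Phys. Rev. A 67 (2003), 060302.
\bibitem{dc} Y. Du and S. Chen, \emph{Refinement symmetry in multimodal transformers}, arXiv:2609.32669.
\bibitem{lucid} S. S. Duvvuri, N. Patel, N. Gupta, and I. S. Dhillon, \emph{LUCID: attention with preconditioned representations}, arXiv:2602.10410.
\bibitem{fejer} L. Fej\'er, \emph{\"Uber trigonometrische Polynome}, J. Reine Angew. Math. 146 (1916), 53--82.
\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, Cambridge University Press, 1934.
\bibitem{km} J. Korman and R. J. McCann, \emph{Optimal transportation with capacity constraints}, Trans. Amer. Math. Soc. 367 (2015), 1501--1521.
\bibitem{lm} T. Leinster and M. W. Meckes, \emph{Maximizing diversity in biology and beyond}, Entropy 18 (2016), 88.
\bibitem{park} H. Park, \emph{Beyond multiplicity correction: sharp retrieval thresholds for attention with correlated distractors}, arXiv:2610.34682.
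\bibitem{psz} A. D. Procaccia, B. Schiffer, and S. Zhang, \emph{Clone-robust AI alignment}, arXiv:2501.09254.
\bibitem{so} B. So, \emph{Maximum diversity and weighting for invariants of periodic time series}, arXiv:2509.11146.
\end{thebibliography}

\appendix
\section{Rotation and sharing: complete proofs}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:rotation}]
Discard keys of weight zero. By uniform approximation we may assume that $\phi$ is a step function with finitely many jumps $x_1<x_2<\cdots$. Its values at the jumps do not matter, since log-multiplicities have no atoms.

Move $k_i$ to $k_i'$ along a great circle at constant speed as $\tau$ runs over $[0,1]$. Then $\|\dot k_i\|\le\theta$ and $\dot k_i\perp k_i$. Let $Y_\tau$ be the log-multiplicity at time $\tau$, and put
\[
 h_\tau(y)=\cot(\phi(y)-\tau\vartheta)=a_0-\sum_{t\ge1}a_t\mathbf 1\{y>x_t\},\qquad f(\tau)=\E h_\tau(Y_\tau).
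\]
The coefficients are smooth in $\tau$. They satisfy $|a_0|\le\cot\eps$, $a_t\ge0$ for $t\ge1$, and $\sum_{t\ge1}a_t\le2\cot\eps$. Writing $g_t=G_{x_t}/|w|=\Prob(Y_\tau>x_t)$, we have $f=a_0-\sum_{t\ge1}a_tg_t$.

The set of admissible matrices does not depend on $\tau$, so each $g_t$ is Lipschitz in $\tau$. It suffices to prove $f'(\tau)\ge\eps\theta/2$ at every interior $\tau$ where all the $g_t$ are differentiable. Fix such a $\tau$ and an optimal matrix $B^t$ at each level $x_t$. For lists of vectors $u=(u_i)$ and $u'=(u_i')$, define
\[
 (u,u')=\frac1{|w|}\sum_iw_i\ip{u_i}{u_i'},\qquad (M_tu)_i=\frac1{w_i}\sum_jB^t_{ij}u_j .
\]
The matrix $B^t$ stays admissible at nearby times, so its objective touches $G_{x_t}$ from below. Hence
\begin{equation}\label{eq:envelope}
 \dot g_t=\frac1{|w|}\sum_{i,j}B_{ij}^t\dot\kappa_{ij}=\frac2{1-q}(\dot k,M_tk).
\end{equation}

\emph{Composition of plans.} We claim that
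\begin{equation}\label{eq:gram}
 |(k,M_tk)-g_t|\le q,\qquad (M_tk,M_{t'}k)\le g_{t'}+q\quad\text{for }t\le t'.
\end{equation}
Since $\ip{k_i}{k_j}=(1-q)\kappa_{ij}+q$, we have $(k,M_tk)=(1-q)g_t+q\sum_{i,j}B^t_{ij}/|w|$. This proves the first bound. For the second, write
\[
 (M_tk,M_{t'}k)=\frac1{|w|}\sum_{j,l}\widetilde B_{jl}\ip{k_j}{k_l},\qquad
 \widetilde B_{jl}=\sum_i\frac{B^t_{ij}B^{t'}_{il}}{w_i}.
\]
The $j$th row sum and the $j$th column sum of $\widetilde B$ are at most $w_j$. Moreover,
\[
 \widetilde B_{jl}\le e^{-x_{t'}}w_l\sum_iB^t_{ij}\le e^{-x_{t'}}w_jw_l .
\]
Thus $(\widetilde B+\widetilde B^\top)/2$ is admissible at level $x_{t'}$. It follows that $(M_tk,M_{t'}k)\le(1-q)g_{t'}+q$, which proves \eqref{eq:gram}.

\emph{The derivative.} Put $V=a_0k-\sum_{t\ge1}a_tM_tk$ and
\[
 v=\E h_\tau(Y_\tau)^2=a_0^2-2a_0\sum_{t\ge1}a_tg_t+\sum_{t,t'\ge1}a_ta_{t'}g_{\max(t,t')}.
\]
Expanding $(V,V)$ and using \eqref{eq:gram} gives $(V,V)\le v+8q\cot^2\eps$. We have $\partial_\tau h_\tau=\vartheta(1+h_\tau^2)$ and $(\dot k,k)=0$. Therefore \eqref{eq:envelope}, Cauchy--Schwarz, and the inequality $2\sqrt z\le1+z$ yield
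\[
 f'=\vartheta(1+v)+\frac2{1-q}(\dot k,V)
 \ge\theta(1+v)\Big(1+\eps-\frac{1+8q\cot^2\eps}{1-q}\Big).
\]
This is at least $\eps\theta/2$ when $q$ is small in terms of $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shares}]
Apply linear programming duality with multiplier $2y_i$ for the $i$th row sum. This gives
\begin{equation}\label{eq:dual}
 F_x(w)=\max_{y\in[0,1]^K}\Big\{\sum_i(1-2y_i)w_i-e^{-x}\sum_{i,j}(\kappa_{ij}-y_i-y_j)_+\,w_iw_j\Big\}.
\end{equation}
The restriction $y_i\le1$ costs nothing because $\kappa_{ij}\le1$. In particular $F_x(w)$ is continuous in $(x,w)$. The integral in \eqref{eq:W} is bounded in $w$ by \eqref{eq:basic}, so the maximum is attained. Monotonicity follows by extending weights by zero.

Let $w^1,w^2$ be maximizers for $A_1,A_2$. These sets are disjoint because $q<1$. If $B$ is admissible for $w^1+w^2$, its diagonal blocks are admissible for $w^1$ and $w^2$. Its other entries multiply numbers $\kappa_{ij}\le0$. Hence $F_x(w^1+w^2)\ge F_x(w^1)+F_x(w^2)$, and so $W(K)\ge W(A_1)+W(A_2)$.

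Now let $w$ be a maximizer for $K$. For each $x$, take the optimal $y$ of least norm in \eqref{eq:dual}; this is a Borel choice. Keep these $y$ fixed and integrate against $a$. The objective in \eqref{eq:W} is then bounded below by a quadratic
\[
 Q(u)=z^\top u-u^\top Zu,
\]
with equality at $u=w$. The matrix $Z$ is symmetric and has nonnegative entries. Since $w$ maximizes $Q$ over $u\ge0$, we have $z_i=2(Zw)_i$ whenever $w_i>0$. Put $\nu_i=w_i(Zw)_i\ge0$. Then $\nu(K)=Q(w)=W(K)$. If $w_A$ is the restriction of $w$ to $A$, then
\[
 W(A)\ge Q(w_A)=2\nu(A)-w_A^\top Zw_A\ge\nu(A).
\]
The bounds \eqref{eq:shares} follow.
\end{proof}

We will also use an elementary fact. For $p,p'\in[0,1)$ and $b\ge1$,
\begin{equation}\label{eq:odds}
 \frac{p}{1-p}\cdot\frac{p'}{1-p'}\le b^2\quad\Longrightarrow\quad p+p'-1\le\frac{b-1}{b+1}.
\end{equation}
Indeed, $\delta=p+p'-1$ equals $pp'-(1-p)(1-p')$, which is at most $(b^2-1)(1-\delta)^2/4$. Hence $(1+\delta)^2\le b^2(1-\delta)^2$.

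\section{A hierarchy that copies itself: the lower bound in Theorem~\ref{thm:main}}\label{app:lower}
Fix a correction $\mu$ and $0<\eta<1$. Put $b=N^{(1-\eta)/n}$ and $p=\lceil N^{\eta/2}\rceil$. Grow a random forest for $n$ generations from $2p$ roots. Each vertex independently has $\lfloor b\rfloor$ or $\lceil b\rceil$ children, with mean $b$. Assign distinct vectors $e_v$ to the vertices, uniformly at random from a sufficiently large finite orthonormal set.

Let $I$ be the set of vertices in generation $n$. Let $S\subset I$ consist of the descendants of the first $p$ roots, and put $T=I\setminus S$. For $u\in I$ with ancestral line $u_0,u_1,\dots,u_n=u$, define
\[
 k_u^-=\sum_{j=1}^n\sigma_je_{u_{j-1}},\qquad k_u^+=\sum_{j=1}^n\sigma_je_{u_j},\qquad
 \sigma_j=\sqrt{\frac2{n+1}}\,\sin\frac{\pi j}{n+1}.
\]
Both are unit vectors. Since $\sigma_{j-1}+\sigma_{j+1}=2\sigma_j\cos\frac\pi{n+1}$ and $\sigma_0=\sigma_{n+1}=0$,
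\[
 \ip{k_u^-}{k_u^+}=\sum_{j=1}^{n-1}\sigma_j\sigma_{j+1}=\cos\frac\pi{n+1}\ge\cos\theta .
\]
Set $(k_u,k_u')=(k_u^+,k_u^-)$ for $u\in S$ and $(k_u,k_u')=(k_u^-,k_u^+)$ for $u\in T$. All keys indexed by $S$ are orthogonal to all keys indexed by $T$. The list is a replication whenever $|I|\le N$. This has probability $1-o(1)$, because $\E|I|=2pb^n=o(N)$.

Let $Z$ be the total number of children of the first $p$ roots. The context $K$ is a disjoint union of $Z+p$ blocks, one for each of these children and one for each remaining root. Every block is built by the same formula from its initial vertex and the next $n-1$ generations. Given $Z$, the blocks are therefore exchangeable, and each has expected mass $1/(Z+p)$ under $\mu_K$. The same reasoning applies to $K'$. Hence
\begin{equation}\label{eq:D}
 D:=\big(1-\mu_K(K_S)\big)+\big(1-\mu_{K'}(K'_T)\big)
\end{equation}
satisfies
\[
 \E D=2\,\E\frac p{p+Z}=\frac{2+o(1)}{1+b}.
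\]
The last step uses $Z\ge pb/2$ and $Z/(pb)\to1$ in probability.

Since $D\ge0$, some realization has both $|I|\le N$ and $D\le(2+o(1))/(1+b)$. For this realization $1-\Delta(\mu)\le D$. Thus $\Gamma(\mu)\ge2/D-1\ge(1-o(1))b$, uniformly in $\mu$. Letting $\eta\downarrow0$ proves the lower bound. \qed

\para{Keys in $\R^d$.} Suppose that $\delta=\sqrt{L/d}\to0$ and $q\ge C\delta$ for a large constant $C$. Replace the $e_v$ by independent uniform vectors in $\{\pm d^{-1/2}\}^d$, and normalize the keys. With probability $1-o(1)$, this linear map preserves all distances among $2N+1$ given points up to a factor $1\pm O(\delta)$ \cite{ach}. Apply this to the keys and the origin. The two groups stay unrelated, and each angle between partners grows by a factor at most $1+O(\delta)$.

This growth is harmless for fixed $\theta>\pi/(n+1)$. For $\theta\to0$ it is absorbed by using $\lceil(1+\eta)n\rceil$ generations. The event that the blocks of a context are well defined and disjoint is symmetric in the blocks. The upper bound on $\E D$ therefore holds on these events, and the proof concludes as before.

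\section{The optimal rule: the upper bound in Theorem~\ref{thm:main}}\label{app:upper}
Fix a small $\eta>0$, with $\eta<1/n$ if $\theta$ is fixed. Put
\[
 \Lambda=(1+8\eta)L,\qquad \ell=(1+\eta)\Lambda/n .
\]
Constants $C$ may depend on $\eta$, and on $\theta$ when it is fixed. We take $N$ large. All contexts have at most $N$ keys.

\subsection{Choice of the effective lengths}
We need a constant $\eps>0$ and a continuous piecewise linear function $\phi:[-\ell,\Lambda]\to[\eps,\pi-\eps]$ such that, with $\vartheta=(1+\eps)\theta$,
\begin{equation}\label{eq:clock}
 \phi'\ge\frac1{CL},\qquad \phi(x)-\phi(x-\ell)=\vartheta\quad(0\le x\le\Lambda).
\end{equation}
Start from $\phi(-\ell)=\eps$. If $\theta\to0$, use the constant slope $\vartheta/\ell$. The total rise $\vartheta(1+\Lambda/\ell)$ tends to $(1+\eps)\pi/(1+\eta)$, which is below $\pi-2\eps$ for small $\eps$.

If $\theta$ is fixed, then $n\theta<\pi$, so we can choose $\eps<\theta/2$ with $n\vartheta+3\eps\le\pi$. In each period of length $\ell$, let $\phi$ rise by $\eps$ over the initial length $\ell-\eta\Lambda$, and by $\vartheta-\eps$ over the rest. The domain has length $n\ell+(\ell-\eta\Lambda)$, so the total rise is $n\vartheta+\eps\le\pi-2\eps$.

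Let $h=\cot\phi$, extended continuously by constants outside $[-\ell,\Lambda]$, and put $a(dx)=-h'(x)\,dx$. This measure has total mass $H\le2\cot\eps$, and its density is at least $1/(CL)$ on $[-\ell,\Lambda]$. By Fubini's theorem,
\begin{equation}\label{eq:mean}
 \int F_x(w)\,a(dx)=|w|\big(\E h(Y)-h(\Lambda)\big).
\end{equation}
Write $W_c$ for the function \eqref{eq:W}, and $\mu_{K,c}$ for the probability vector of Lemma~\ref{lem:shares}. If $W_c(K)=0$, let $\mu_{K,c}$ be uniform.

\subsection{Behavior in the prescribed range}
\begin{lemma}[Size of a maximizer]\label{lem:mass}
If $N^{1+\eta}\le W_c(K)\le N^{1+5\eta}$, then every maximizer $w$ satisfies
\[
 W_c(K)/H\le|w|\le CL\,W_c(K).
\]
As $c$ runs over $(0,H]$, the value $W_c(K)$ decreases continuously from above $N^{1+5\eta}$ to zero. In the stated range, $|\partial_c\log W_c(K)|\le CL$ for almost every $c$.
\end{lemma}
\begin{proof}
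The lower bound on $|w|$ follows from $F_x\le|w|$. Next put weight $w_0=N^{1+6\eta}$ on a single key. By \eqref{eq:basic}, $F_x\ge w_0/2$ on $[(1+7\eta)L,\Lambda]$, and this interval has $a$-measure at least $1/C$. Hence $W_c(K)\ge(1/(2C)-c)w_0$. So there is a constant $c_0>0$ such that $W_c(K)>N^{1+5\eta}$ for $c\le c_0$. In the stated range we therefore have $c>c_0$.

Let $w$ be a maximizer. By \eqref{eq:basic}, the objective at $e^{-u}w$ equals $e^{-u}\big(\int F_{x+u}(w)\,a(dx)-c|w|\big)$. This is differentiable in $u$, because $F_x$ is Lipschitz in $x$ and $a$ has a density. Its derivative vanishes at $u=0$, so
\[
 W_c(K)=\int\partial_xF_x(w)\,a(dx)\ge\frac{F_\Lambda(w)-F_0(w)}{CL}.
\]
Since $F_0(w)\le N\le W_c(K)$, we obtain
\[
 c_0|w|\le\int F_x(w)\,a(dx)\le HF_\Lambda(w)\le CL\,W_c(K).
\]
Finally, $W_c(K)$ is convex and nonincreasing in $c$, vanishes for $c\ge H$, and has $-|w|$ as a subgradient. This gives the remaining claims.
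\end{proof}

\begin{lemma}[Change under replication]\label{lem:growth}
For any replication and any $S\subseteq I$ with $W_c(K_S)\ge N^{1+\eta}$,
\[
 W_c(K'_S)\ge e^{-\ell}\min\{W_c(K_S),N^{1+5\eta}\}.
\]
The same holds with $K$ and $K'$ exchanged.
\end{lemma}
\begin{proof}
Increasing $c$ only lowers the left side, so we may assume $W_c(K_S)\le N^{1+5\eta}$. Let $w$ be a maximizer for $K_S$. Move each key, with its weight, to one of its partners in $K'_S$. Let $Y,Y'$ be the log-multiplicities before and after. By \eqref{eq:basic} and Lemma~\ref{lem:mass},
\[
 \Prob(Y<0)+\Prob(Y'>\Lambda)\le N/|w|+e^{-\Lambda}|w|=o(1).
\]
Let $\bar\phi$ agree with $\phi$ on $[0,\Lambda]$ and be extended continuously by constants. Its values lie in $[\eps+\vartheta,\pi-\eps]$. By \eqref{eq:clock},
\[
 h(y)=\cot\bar\phi(y)\quad(y\ge0),\qquad h(y-\ell)=\cot(\bar\phi(y)-\vartheta)\quad(y\le\Lambda).
\]
Outside these ranges, each identity holds with an error of at most $\vartheta/\sin^2\eps$. Lemma~\ref{lem:rotation} now gives
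\[
 \E h(Y'-\ell)-\E h(Y)\ge\eps\theta/2-o(\theta)\ge0 .
\]
The weights $e^{-\ell}w$ on $K'_S$ have log-multiplicity $Y'-\ell$. By \eqref{eq:mean}, their objective value is at least $e^{-\ell}W_c(K_S)$.
\end{proof}

\subsection{Randomizing the parameter}
Let $\mathcal C=\{j/L:j\in\mathbb N,\ 1\le j\le HL\}$. Passing to subsequences, we may assume that $\ell\to\infty$ or that $\ell$ is bounded.

\emph{Case 1: $\ell\to\infty$.} Let $\mu_K$ be the average of $\mu_{K,c}$ over $c\in\mathcal C$. Fix a replication and unrelated sets $S,T$. Let $D_c\ge0$ be the quantity \eqref{eq:D} for the weights $\mu_{K,c}$ and $\mu_{K',c}$. By Lemma~\ref{lem:mass}, the condition
\[
 N^{1+2\eta}\le\max\{W_c(K),W_c(K')\}\le N^{1+4\eta}
\]
holds on an interval of $c$ of length at least $1/C$. It therefore holds for a fraction at least $1/C$ of $\mathcal C$.

Take such a $c$. By symmetry, suppose $W_c(K)\ge W_c(K')$. If $\mu_{K,c}(K_S)<1/2$, then $D_c\ge1/2$. Otherwise $W_c(K_S)\ge W_c(K)/2$ by \eqref{eq:shares}. Lemma~\ref{lem:growth} and \eqref{eq:shares} then give
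\[
 D_c\ge1-\mu_{K',c}(K'_T)\ge\frac{W_c(K'_S)}{W_c(K')}\ge\frac{e^{-\ell}}2 .
\]
Averaging over $c$ yields $1-\Delta(\mu)\ge e^{-\ell}/C$. Hence $\log\Gamma(\mu)\le\ell+O(1)=(1+o(1))\ell$.

\emph{Case 2: $\ell$ is bounded.} Define
\[
 \chi_K(c)=\Big(1-\frac{|\log W_c(K)-(1+3\eta)L|}{\eta L}\Big)_+ .
\]
Let $\mu_K$ be the mixture of the $\mu_{K,c}$, $c\in\mathcal C$, with weights proportional to $\chi_K(c)$. Lemma~\ref{lem:mass} gives $\sum_{c\in\mathcal C}\chi_K(c)\ge L/C$.

Fix a replication. If $\chi_K(c)>0$ or $\chi_{K'}(c)>0$, then Lemma~\ref{lem:growth}, applied in both directions with $S=I$, gives $|\log W_c(K)-\log W_c(K')|\le\ell$. Thus $|\chi_K-\chi_{K'}|\le\ell/(\eta L)$ everywhere. The two mixing distributions therefore differ by $O(1/L)$ in total variation.

It remains to treat a parameter $c$ at which both $\chi_K$ and $\chi_{K'}$ are positive. For unrelated $S,T$, put $p=\mu_{K,c}(K_S)$ and $p'=\mu_{K',c}(K'_T)$. If $\min(p,p')<N^{-\eta}$, then $p+p'-1<N^{-\eta}$. Otherwise $W_c(K_S)$ and $W_c(K'_T)$ both lie in $[N^{1+\eta},N^{1+4\eta}]$. Then \eqref{eq:shares} and Lemma~\ref{lem:growth} give
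\begin{equation}\label{eq:product}
 \frac p{1-p}\cdot\frac{p'}{1-p'}\le\frac{W_c(K_S)}{W_c(K_T)}\cdot\frac{W_c(K'_T)}{W_c(K'_S)}\le e^{2\ell}.
\end{equation}
By \eqref{eq:odds}, $\Delta(\mu)\le\tanh(\ell/2)+o(1)$. Since $\ell$ is bounded, $\log\Gamma(\mu)\le\ell+o(1)$.

In both cases $\ell=(1+O(\eta))L/n$. Letting $\eta\downarrow0$ completes the proof of Theorem~\ref{thm:main}. The formula for the transfer follows from $\Delta=\tanh(\frac12\log\Gamma)$. \qed

\section{Cluster-wise corrections and retrieval: complete proofs}\label{app:cluster}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
\emph{Lower bound.} Let $M=\lfloor N/2\rfloor$, and take orthonormal vectors $e_0,\dots,e_M$. For $0\le j\le r$ put
\[
 A_j=\Big\{\cos\frac{j\pi}{2r}\,e_0+\sin\frac{j\pi}{2r}\,e_i:\ 1\le i\le M\Big\}.
\]
Corresponding keys in consecutive sets are at angle $\pi/(2r)\le\theta$. Let $\omega_j$ be the total unnormalized weight that a cluster-wise correction gives to the clusters of $A_j$. The set $A_0$ is one key and $A_r$ consists of $M$ orthogonal keys, so $\omega_r=M\omega_0$. Hence $\omega_{j+1}/\omega_j\ge M^{1/r}$ for some $j$.

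Work in two orthogonal subspaces. In the first, let $K_S$ and $K'_S$ be copies of $A_{j+1}$ and $A_j$. In the second, let $K_T$ and $K'_T$ be copies of $A_j$ and $A_{j+1}$. Then $S$ leads by $\omega_{j+1}:\omega_j$ before the replication, and $T$ leads by the same odds after it. Thus $\Gamma\ge M^{1/r}$.

\emph{Upper bound.} Put $r'=r$ if $\theta$ is fixed, and $r'=\lfloor(1-\eta)r\rfloor$ if $\theta\to0$. In either case there is a constant $\eps>0$ with $(r'-1)\vartheta\le\pi/2-2\eps$, where $\vartheta=(1+\eps)\theta$. For $0\le j<r'$, put $\psi_j=\eps+j\vartheta$ and
\[
 U_j(K)=\max_{w\ge0}\big\{(\cot\psi_j+\tan\psi_j)F_0(w)-|w|\tan\psi_j\big\}.
\]
Each $U_j$ has the form \eqref{eq:W}. Its objective equals $|w|\,\E\cot\phi(Y)$ for $\phi(y)=\psi_j+\frac\pi2\mathbf 1\{y>0\}$. Lemma~\ref{lem:rotation} therefore gives
\[
 U_{j-1}(K'_S)\ge U_j(K_S)\qquad(1\le j<r').
\]
Every context with at most $N$ keys also satisfies $1/C\le U_j\le CN$. The upper bound uses $F_0\le N$. The lower bound uses a small constant weight $u$ on one key, for which $F_0\ge u-u^2$.

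Put $b=(C^2N)^{1/r'}$ and $W=\sum_{j<r'}b^jU_j$. For nonempty $S$,
\[
 b\,W(K'_S)\ge\sum_{j=1}^{r'-1}b^jU_j(K_S)+\frac{b^{r'}}C\ge W(K_S),
\]
and the same holds with $K$ and $K'$ exchanged.

The conclusions of Lemma~\ref{lem:shares} pass to positive sums, so they hold for $W$ and a measure $\nu$. Summing over the clusters $A$ of $K$ gives
\[
 W(K)=\sum_A\nu(A)\le\sum_AW(A)\le W(K).
\]
Hence $\nu(A)=W(A)$ for each cluster, and the correction $\mu_K=\nu/W(K)$ is cluster-wise. The calculation \eqref{eq:product}, with $b$ in place of $e^\ell$, and \eqref{eq:odds} give $\Gamma(\mu)\le b$. Letting $\eta\downarrow0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:retrieval}]
Let $T=I\setminus S$. A swing of size $t$ means that both terms of $D$ in \eqref{eq:D} are at most $(1+e^{\beta dt})^{-1}$. The larger term lies between $D/2$ and $D$. For every correction, Appendix~\ref{app:lower} gives a replication with $D\le N^{-1/n+o(1)}$. For an optimal correction, every replication has $D\ge2/(1+\Gamma)=N^{-1/n+o(1)}$. This proves the first two claims, and Theorem~\ref{thm:cluster} gives the cluster-wise claims in the same way.

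For the last claim, let $\mu^{\mathrm{cnt}}$ give equal mass to all clusters. Replace an optimal $\mu$ by $(1-1/L)\mu+\mu^{\mathrm{cnt}}/L$. The new value of $D$ is at least $1-1/L$ times the old one, so the new correction still attains Theorem~\ref{thm:main}.

The planted key is a cluster by itself, so it now has weight at least $e^{-\alpha_1d-o(d)}$. The distractor weights sum to at most one, and $\E e^{\beta X_k}=e^{\beta^2d/2}$. By Markov's inequality, the attention odds against the planted key are at most
\[
 \exp\{d(\alpha_1+\beta^2/2-\beta s)+o(d)\}
\]
with probability tending to one. At $\beta=\sqrt{2\alpha_1}$ this tends to zero whenever $s>\sqrt{2\alpha_1}$.
\end{proof}

\end{document}
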